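\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Output Entropy Bound for Quantum Channels with Classical Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding, Quek, Shor, and Wilde showed that, without initial shared entanglement,
the classical capacity of a quantum channel with classical feedback is at most
the channel's maximum average output entropy. We give a short proof of their
weak converse in its finite-blocklength form, including the average energy
constraint, for separable Hilbert spaces and countable classical alphabets. The
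idea is to put the message in superposition, so that the sender's side begins
in a pure state. A channel use raises the entropy of that side by at most the
output entropy, by the Araki--Lieb inequality. Each bit that the receiver's
outcomes reveal about the message lowers it by at least one bit, by the Holevo
bound. The theorem follows because entropy is non-negative. The argument needs
no entanglement monotone and no purification of the receiver.
\end{abstract}

\section{Introduction}

Shannon showed that a memoryless classical channel has the same capacity with
or without noiseless feedback \cite{S56}. For quantum channels, the answer
depends on the channel and on the kind of feedback. Bowen found that quantum
feedback brings the classical capacity exactly to its entanglement-assisted
value \cite{B04}. Classical feedback gives no gain for entanglement-breaking
channels \cite{BN05}, while for other channels the gain can be arbitrarily
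large \cite{SS09}.

Ding, Quek, Shor, and Wilde obtained a limit that holds for every channel
\cite{DQSW19}. If the parties share no initial entanglement, then the capacity
with classical feedback is at most the maximum output entropy, or the maximum
average output entropy when the channel is written as a mixture. Their proof
purifies both parties and follows the sum of a quantum mutual information and
an average entanglement. They show that this sum is monotone under one-way local
operations and classical communication (LOCC), using quantum data processing
and the LOCC monotonicity of entanglement \cite{BDSW96}. Another lemma bounds
its growth under a channel use, and an appendix handles mixtures. The textbook
treatment in \cite{KLW} follows the same method. Wilde recently developed it
further with the entanglement of formation, obtaining new converse bounds for
finite-dimensional channels \cite{W26a}. Other techniques yield bounds of a
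different form \cite{DKQ23}, and a dimension count settles the special cases of
noiseless and erasure channels \cite{W26b}.

The purpose of this note is to prove both theorems of \cite{DQSW19}, with the
same hypotheses and constants, by one shorter argument. We follow the entropy
of the \emph{sender's} side, consisting of the message, her memory, and the
environments. With the message in superposition, this entropy starts at zero.
Sending a system $B$ raises it by at most $S(B)$. Whatever the receiver does,
his classical outcome just splits the state of the sender's side into an
ensemble. Reading the message is a measurement on that ensemble, so the Holevo
bound charges everything the outcome reveals to a drop in entropy. The total
drop cannot exceed the total rise. Thus the receiver's instruments and quantum
memory never have to be analyzed.

The ingredients have precedents. Cleve \textit{et al.} counted entropy round by
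round with the Araki--Lieb inequality, in a setting where qubits sent in either
direction are charged \cite{CDNT99}. Badzi\k{a}g \textit{et al.} combined the
chain rule with Holevo-type bounds along a sequence of measurements
\cite{BHSS03}. Exchanging the roles of signal and outcome in the Holevo bound
appears in \cite{H97,WM01}, and the comparison of information gain with entropy
reduction appears in \cite{J03}. Running an algorithm on a superposition of its
classical inputs is familiar from query lower bounds \cite{A02}. The idea of
conditioning on the labels of a mixture is taken from \cite{DQSW19}. Our
contribution is to assemble these ideas on the sender's side of a feedback
protocol.

Section~\ref{sec:protocol} recalls the communication model, and
Section~\ref{sec:superposed} puts its message in superposition.
Section~\ref{sec:balance} proves the one lemma that we need, from which
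Section~\ref{sec:bound} deduces the bound. Examples and closing remarks are in
Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

\section{Protocol for feedback-assisted classical communication}
\label{sec:protocol}

Throughout, Hilbert spaces are separable, classical alphabets are finite or
countable, and entropies are in bits. Let
\begin{equation}
\mathcal{N}_{A\to B}=\sum_x p(x)\,\mathcal{N}^x_{A\to B}
\label{eq:mixture}
\end{equation}
be a mixture of quantum channels. A single term is allowed, so that
$\mathcal{N}$ is arbitrary. Fix a Hamiltonian $H$ on $A$, integers $n,M\geq1$,
an energy $E\geq0$, and $\varepsilon\in[0,1]$.

The model is that of \cite{DQSW19}. Alice has a uniformly random message
$W\in\{1,\ldots,M\}$, and her memory $A_0'$ starts in a state $\rho^m$ when
$W=m$. Independently, Bob prepares a classical--quantum state
$\sigma_{F_0B_1'}$ and sends her the classical part $F_0$. Round
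$i\in\{1,\ldots,n\}$ has three steps:
\begin{enumerate}
\item Alice applies a channel $\mathcal{E}^{i,f}_{A_{i-1}'\to A_i'A_i}$, where
$f$ is the value of $F_{i-1}$.
\item The channel $\mathcal{N}$ takes $A_i$ to $B_i$.
\item Bob applies an instrument to $B_iB_i'$, producing a classical outcome
$F_i$ and a new memory $B_{i+1}'$.
\end{enumerate}
For $i<n$ he returns $F_i$ to Alice, and $F_n\equiv\hat W$ is his estimate of
the message. The memories can store the message and earlier feedback as needed.

Let $\omega_i$ be the unconditional state of $A_i$, and set
$\overline{\omega}\equiv\frac1n\sum_i\omega_i$. We have an
$(n,M,H,E,\varepsilon)$ protocol if
\begin{equation}
\Pr\{\hat W\neq W\}\leq\varepsilon,\qquad
\operatorname{Tr}\{H\overline{\omega}\}\leq E.
\label{eq:constraints}
\end{equation}

\section{Superposed protocol}
\label{sec:superposed}

We make three changes to a given protocol, none of them to Bob's operations.

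First, draw labels $X_1,\ldots,X_n$ independently from $p$ at the outset, and
use $\mathcal{N}^{X_i}$ in round $i$. Neither party reads them. The classical
record after round $i$ is
\begin{equation}
T_i\equiv(X_1,\ldots,X_n,F_0,\ldots,F_i).
\end{equation}

Second, choose purifications $|\psi^m\rangle_{A_0'G_0}$ of the states
$\rho^m$, and start Alice in the pure state
\begin{equation}
\frac{1}{\sqrt M}\sum_{m=1}^M|m\rangle_W|\psi^m\rangle_{A_0'G_0}.
\label{eq:initial}
\end{equation}

Third, implement each channel $\mathcal{N}^x\circ\mathcal{E}^{i,f}$ by a
Stinespring isometry from $A_{i-1}'$ to $A_i'G_iB_i$. The \emph{sender's side}
is
\begin{equation}
R_i\equiv WA_i'G_0\cdots G_i.
\end{equation}
Once $T_{i-1}$ is fixed, the first two steps of round $i$ are therefore an
isometry $R_{i-1}\to R_iB_i$.

No step acts on the register $W$, so measuring it in the basis $\{|m\rangle\}$
gives the same joint statistics whenever it is done. If we measure it at the
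start, discard the systems $G_i$, and average over the labels, we recover the
original protocol. In classical information quantities, $W$ denotes the outcome
of this measurement, and in particular $(W,\hat W)$ has its original
distribution. Entropies of $R_i$ are always taken with the register unmeasured.

The input $A_i$ is produced using only the labels $X_1,\ldots,X_{i-1}$, which
are independent of $X_i$. Hence the state of $B_i$ given $X_i=x$ is
$\mathcal{N}^x(\omega_i)$.

\section{Entropy balance for one round}
\label{sec:balance}

We use two standard inequalities. The first is the Araki--Lieb inequality
\cite{AL70}: every state of a system $RB$ satisfies
\begin{equation}
S(R)\leq S(RB)+S(B).
\label{eq:AL}
\end{equation}
The second is the Holevo bound \cite{H73,YO93}. Suppose that a state $\rho^f$
is prepared when $F=f$, which has probability $q(f)$, and that a fixed
measurement on it gives the outcome $Y$. Then
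\begin{equation}
I(Y;F)+\sum_f q(f)S(\rho^f)\leq S\Big(\sum_f q(f)\rho^f\Big).
\label{eq:holevo}
\end{equation}
Dropping the first term gives concavity of entropy. Both inequalities hold in
separable Hilbert spaces, with values in $[0,\infty]$. We never subtract
quantum entropies, so infinite values need no special care.

For a quantum system $Q$ and a classical variable $T$, let $S(Q|T)\geq0$ be the
average over $t$ of the entropy of $Q$ given $T=t$. Below, $S(R_i|T_{i-1})$ and
$S(B_i|T_{i-1})$ are evaluated just before Bob's $i$th instrument, and
$S(R_i|T_i)$ just after it.

\begin{lemma}
\label{lem:round}
In every round $i$ of the superposed protocol,
\begin{align}
I(W;F_i|T_{i-1})+S(R_i|T_i)&\leq S(R_i|T_{i-1})\notag\\
&\hspace{-6em}\leq S(R_{i-1}|T_{i-1})+S(B_i|T_{i-1}).
\label{eq:round}
\end{align}
\end{lemma}

\begin{proof}
Condition on $T_{i-1}=t$. Bob's instrument does not act on $R_i$, so the states
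of $R_i$ given his outcome average to its state beforehand:
\begin{equation}
\rho^t_{R_i}=\sum_f\Pr\{F_i=f\,|\,t\}\,\rho^{t,f}_{R_i}.
\end{equation}
The first inequality is \eqref{eq:holevo} for this ensemble and the measurement
of the subsystem $W$ of $R_i$. For the second, the isometry $R_{i-1}\to R_iB_i$
gives $S(R_iB_i)=S(R_{i-1})$, and we apply \eqref{eq:AL}. Averaging over $t$
completes the proof.
\end{proof}

\section{Maximum average output entropy bound}
\label{sec:bound}

The following statement is Theorem~5 of \cite{DQSW19}. When
\eqref{eq:mixture} has a single term, it is their Theorem~4. Here $h_2$ is the
binary entropy.

\begin{theorem}
\label{thm:main}
Let $\mathcal{N}=\sum_xp(x)\mathcal{N}^x$ be a mixture of quantum channels.
Every $(n,M,H,E,\varepsilon)$ protocol over $\mathcal{N}$ with classical
feedback, as defined in Section~\ref{sec:protocol}, satisfies
\begin{multline}
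(1-\varepsilon)\log_2M\\
\leq n\sup_{\rho:\operatorname{Tr}\{H\rho\}\leq E}\ \sum_xp(x)
S(\mathcal{N}^x(\rho))+h_2(\varepsilon).
\label{eq:main}
\end{multline}
\end{theorem}

\begin{proof}
The state \eqref{eq:initial} is pure and independent of $T_0$, so
$I(W;T_0)=S(R_0|T_0)=0$. Lemma~\ref{lem:round} and the classical chain rule
$I(W;T_i)=I(W;T_{i-1})+I(W;F_i|T_{i-1})$ then give, by induction on the round,
\begin{equation}
I(W;T_n)+S(R_n|T_n)\leq\sum_{i=1}^nS(B_i|T_{i-1}).
\label{eq:total}
\end{equation}
Since $\hat W$ is part of $T_n$ and $S(R_n|T_n)\geq0$, we obtain
\begin{align}
I(W;\hat W)&\leq\sum_{i=1}^nS(B_i|T_{i-1})\leq\sum_{i=1}^nS(B_i|X_i)\notag\\
&=\sum_{i=1}^n\sum_xp(x)S(\mathcal{N}^x(\omega_i))\notag\\
&\leq n\sum_xp(x)S(\mathcal{N}^x(\overline{\omega})).
\label{eq:chain}
\end{align}
The last two inequalities are concavity of entropy, the first of them using
that $X_i$ is part of $T_{i-1}$. By \eqref{eq:constraints}, the state
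$\overline{\omega}$ is feasible in \eqref{eq:main}.

Finally, put $\varphi(u)\equiv h_2(u)+u\log_2M$. The Shannon conditional
entropy of $W$ given $\hat W$ is at most $\varphi(\Pr\{\hat W\neq W\})$ by
Fano's inequality \cite{CT06}, and it is also at most $\log_2M=\varphi(1)$. As
$\varphi$ is concave, it is at most $\varphi(\varepsilon)$. Thus
$I(W;\hat W)\geq(1-\varepsilon)\log_2M-h_2(\varepsilon)$, and \eqref{eq:chain}
yields \eqref{eq:main}.
\end{proof}

Dividing by $n$ and letting $n\to\infty$ and $\varepsilon\to0$ shows that the
supremum in \eqref{eq:main} bounds the energy-constrained capacity with
classical feedback.

We note how the two proofs are related. With $C$ the purified receiver and $F$
the feedback record, the measure in \cite{DQSW19} is
\begin{equation}
I(W;CF)+S(C|WF)=I(W;F)+S(C|F),
\end{equation}
where the equality holds for finite entropies. If both parties are purified and
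the message is superposed, then $S(C|F)$ equals the corresponding entropy of
the sender's side. The left side of \eqref{eq:total} is in this sense dual to
their measure. The saving comes from working on the sender's side. There, a
single use of \eqref{eq:holevo} replaces both of their monotonicity arguments,
and it applies to Bob's instruments as they are given.

\section{Examples}
\label{sec:examples}

Dense coding over two uses of a noiseless qubit channel, with $M=4$, shows the
balance at work. Alice first sends half of a Bell pair. This reveals nothing,
but it raises the entropy of her side from zero to one bit. She then encodes
and sends the other half, which raises it to two bits. Bob's Bell measurement
reveals two bits and returns it to zero. Every inequality in \eqref{eq:round}
is an equality here.

The applications in \cite{DQSW19} follow as they do there. An erasure channel
with input dimension $d$ and erasure probability $q$ is a mixture of the
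identity and a channel with a fixed pure output. Theorem~\ref{thm:main} gives
the bound $(1-q)\log_2d$, which is attained without feedback by sending basis
states.

For a pure-loss bosonic channel with transmissivity $\eta$ and mean input
photon number at most $N_S$, the maximum output entropy is $g(\eta N_S)$, where
$g(y)\equiv(y+1)\log_2(y+1)-y\log_2y$. This rate too is attained without
feedback \cite{GGLMSY04}.

\section{Conclusion}
\label{sec:conclusion}

The entropy bound of \cite{DQSW19} follows from one use of the Araki--Lieb
inequality and one use of the Holevo bound per round. Each resource assumption
has a single role. The absence of initial entanglement makes the sender's side
pure at the start. Because the feedback is classical, it only selects her next
isometry and brings no new system to her side. As in \cite{DQSW19}, the result
is a weak converse. It would be interesting to see whether a R\'enyi version of
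Lemma~\ref{lem:round} gives an equally short strong converse in the absence of
an energy constraint.

\end{document}
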